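# N-best Lists along a Line of Weights in Series-Parallel Lattices and Confusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The line search of Minimum Error Rate Training (MERT) uses the envelope of a lattice, which holds the hypotheses that rank first somewhere along a line of feature weights. A series-parallel lattice with $m$ arcs has at most $m$ such hypotheses. In this paper, we ask how many hypotheses rank among the first $N$ somewhere along the line. We show that the linear bound fails as soon as the runner-up is included. For real-valued features and every fixed $N\ge2$, the worst case is $\Theta(m\log m)$ for series-parallel lattices and $\Theta(m\,\alpha(m))$ for confusion networks, where $\alpha$ is the inverse Ackermann function. When $N$ varies in the range $2\le N\le 2^{m/4}$, the worst case for both classes is $(Nm)^{1+o(1)}$.

## 1 Introduction

MERT tunes a linear model by repeated optimization along lines in weight space. In the original procedure (Och, 2003), the candidates come from a repository, the union of the $N$-best lists decoded so far. Macherey et al. (2008) replace the repository with a lattice. Along a line with parameter $\gamma$, the negated score of each arc $e$ is an affine cost

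$$c_e(\gamma)=-(\lambda+\gamma d)^\top h(e),$$

where $\lambda$ is the current weight vector, $d$ the direction and $h(e)$ the feature vector. Their algorithm computes every path that is cheapest for some $\gamma$, and they state that there are at most $|E|-|V|+2$ of them.

For arbitrary lattices this bound is false: an acyclic graph with $n$ nodes can have $n^{\Omega(\log n)}$ such paths (Carstensen, 1983; Mulmuley and Shah, 2001). It does hold for series-parallel lattices (Chassein and Goerigk, 2016). These include the confusion networks that Macherey et al. propose as a further application.

The repository and the lattice bound together suggest a question. Suppose that an $N$-best list were decoded at every point of the line. How large would the repository be? Its size is

$$R_N(G)=\#\{\pi:\ \pi\text{ is among the }N\text{ cheapest paths of }G\text{ for some }\gamma\}.$$

The runner-up is the best path once a suitable arc has been deleted, so the linear bound gives $R_2=O(m^2)$ for series-parallel lattices with $m$ arcs. Repeating the argument gives $O(m^N)$ in general. One might expect the truth to be $O(Nm)$. We show that it is larger, and determine it up to a constant factor for each fixed $N$.

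Let $R^{\rm sp}_N(m)$ and $R^{\rm cn}_N(m)$ be the maxima over series-parallel lattices and over confusion networks with at most $m$ arcs and arbitrary real affine costs. For large $m$ and $2\le N\le2^{m/4}$, we prove:

| | lower bound | upper bounds |
|---|---|---|
| $R^{\rm sp}_N(m)$ | $\Omega(Nm\log m)$ | $N^{3+o(1)}m\log m$ and $(Nm)^{1+o(1)}$ |
| $R^{\rm cn}_N(m)$ | $\Omega(Nm\,\alpha(m))$ | $N^{1+o(1)}m\,\alpha(m)$ |

Section 2 fixes the notation and collects three basic facts. Section 3 constructs lattices with large repositories, and Section 4 proves the upper bounds. Section 5 draws a consequence for error surfaces. Related work follows in Section 6 and a summary in Section 7.

## 2 N-best Lists along a Line

A *series-parallel lattice* is a single arc, a series composition $P\cdot Q$, or a parallel composition $P\parallel Q$ of two such lattices. The nodes of its binary decomposition tree are its *components*. A *confusion network* is a series composition of *slots*, each of which is a bundle of parallel arcs. A hypothesis is a path from source to sink, and its cost is the sum of its arc costs. Logarithms are to base 2.

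We assume that distinct paths have distinct cost functions. A value $\gamma$ is *regular* if no two paths tie there. At a regular value, the *rank* of a path is its position in order of increasing cost, and $R_N$ refers to these ranks. Our constructions rely only on strict inequalities at finitely many values of $\gamma$. A small perturbation of the intercepts therefore makes them satisfy the assumption and makes those values regular.

**Lemma 1** (Chassein and Goerigk, 2016). *The envelope of a series-parallel lattice with $m$ arcs has at most $m$ pieces.*

Indeed, the number of pieces is subadditive under parallel composition, and the number of breakpoints is subadditive under series composition.

The *$j$-span* of a path is the smallest closed interval, possibly unbounded, that contains all regular values at which its rank is at most $j$.

**Lemma 2.** *A path has rank at most $2j-1$ at every regular value in its $j$-span. Hence fewer than $2j$ of the $j$-spans contain the values immediately to one side of a given point of $[-\infty,\infty]$, and each point lies in at most $4j$ of them.*

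**Proof:** A regular value in the span lies between two values at which the rank is at most $j$. Any path that is cheaper in between is cheaper at one of these two. The remaining claims follow because nonempty spans have positive length. □

A *sample* $W$ is a finite set of pairs $(\pi,\gamma)$ with $\gamma$ regular. Let $W_j$ be the set of paths that occur in a pair of rank at most $j$, and define

$$\operatorname{load}(W)=\max_{j\ge1}|W_j|/j.$$

Load is subadditive under unions of samples. It does not decrease if ranks are measured in a sublattice that contains all the sampled paths. Throughout, we write

$$\ell=4(1+\log N).$$

**Lemma 3.** *Let $W$ be a sample of $P\cdot Q$ with all ranks at most $N$, and let $W^P,W^Q$ be its restrictions to $P$ and $Q$. Then*

$$\operatorname{load}(W)\le\ell\,\big(\operatorname{load}(W^P)+\operatorname{load}(W^Q)\big).$$

**Proof:** Let $pq$ have rank at most $j\le N$ at $\gamma$. The product of the ranks of $p$ and $q$ is at most $j$. For some integer $0\le i\le\log j$, these ranks are therefore at most $a=2^{i+1}$ and $b=\lfloor j/2^i\rfloor$.

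The $a$-span of $p$ and the $b$-span of $q$ overlap. One of them thus contains the values immediately to the right of the other's left end. By Lemma 2, the number of such pairs for a given $i$ is at most

$$2b|W^P_a|+2a|W^Q_b|\le4j\big(\operatorname{load}(W^P)+\operatorname{load}(W^Q)\big).$$

Summing over $i$ proves the lemma. □

## 3 Lattices with Large Repositories

**Theorem 1.** *For all sufficiently large $m$ and $2\le N\le2^{m/4}$,*

$$R^{\rm sp}_N(m)=\Omega(Nm\log m),\qquad R^{\rm cn}_N(m)=\Omega(Nm\,\alpha(m)),$$

*with absolute constants.*

It suffices to treat $N=2$. Given a lattice with at most $m/2$ arcs, append $\lfloor\log N\rfloor-1$ slots, each with two arcs of sufficiently small cost. Every path of rank at most 2 then yields more than $N/4$ paths of rank at most $N$.

### Confusion networks

There are $n$ line segments whose lower envelope has $\Omega(n\,\alpha(n))$ pieces (Wiernik and Sharir, 1988). Shift them above the horizontal axis. For a segment that is the graph of an affine function $w$ over $[l,r]$, create a slot with four arcs of costs

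$$0,\qquad \gamma-l,\qquad r-\gamma,\qquad \delta w(\gamma).$$

Choose a value inside each piece of the envelope, avoiding segment endpoints, and let $\delta>0$ be small. At each chosen value, the best path uses $\gamma-l$, $0$ or $r-\gamma$ in a slot according as $\gamma$ is left of, inside or right of $[l,r]$. The runner-up differs only in using the fourth arc in the slot of the lowest segment.

Pieces of different segments give different runners-up. Between two pieces of the same segment, another segment passes below it. That segment must have an endpoint between the two chosen values, so the best arc in its slot changes. All the runners-up are therefore distinct, which proves the second bound.

### Schedules

For the first bound, we prescribe a sequence of $n$ best paths in a lattice with $O(n)$ arcs. We then give every arc a slightly more expensive twin, in such a way that a best path has on average $\Omega(\log n)$ different runners-up.

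A *schedule* is a series-parallel lattice without costs, together with distinct paths $\pi_1,\dots,\pi_n$ that use all its arcs. It must satisfy the following condition for each component $H$: among the paths that traverse $H$, those using any given subpath of $H$ are consecutive. The parallel composition of schedules, with their sequences interleaved in any way, is again a schedule.

**Lemma 4.** *For any schedule and any $\gamma_1<\dots<\gamma_n$, there are affine costs under which $\pi_t$ is the unique best path at $\gamma_t$ for every $t$.*

**Proof:** We show by induction that every concave piecewise affine function $F$ with $n$ pieces can be made the envelope, with $\pi_t$ uniquely best inside the $t$-th piece. A single arc is trivial.

For $P\parallel Q$, prescribe for each side the minimum of the lines of $F$ that belong to its paths.

For $P\cdot Q$, the restrictions of the sequence to $P$ and $Q$, with repetitions removed, are schedules. At each breakpoint of $F$, at least one restriction changes. Assign the jump in slope to the side that changes, or half to each side if both do. This writes $F=F_P+F_Q$ with concave summands that have exactly the required breakpoints.

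Finally, take $F(\gamma)=\min_t(\gamma_t^2-2\gamma_t\gamma)$. □

A *marked schedule* on a sequence of points $z_1,\dots,z_n\in\mathbb R^2$ is a schedule with $n$ paths in which every arc $e$ carries a set $A_e$ of slopes. Put

$$Z_e=\{z_t:e\in\pi_t\},\qquad h_a(x,y)=y-ax.$$

An arc $e$ *serves* the pair $(z_t,a)$ if $e\in\pi_t$, $a\in A_e$, and $z_t$ maximizes $h_a$ on $Z_e$. Geometrically, the line of slope $a$ through $z_t$ then passes below no point at which $e$ is in use.

Fix $D=2^R$ and use the slopes $0,\dots,D-1$. Divide them into consecutive blocks of length $2^r$. An *$r$-transversal* contains exactly one slope from each block. Thus the 0-transversal contains all slopes, and an $R$-transversal contains one. The next lemma halves the number of slopes per arc at little cost.

**Lemma 5.** *For $1\le r\le R$, put*

$$L=D/2^r,\qquad K=2^{r+4},\qquad B=2^{r+2}K,$$

*and let $Z_r=\{0,\dots,B^L-1\}\times\{0,\dots,KDB^L-1\}$, in lexicographic order. For every $(r-1)$-transversal $A$, there is a marked schedule on $Z_r$ such that:*

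1. *it has at most $(1+2/K)|Z_r|$ arcs;*
2. *every $A_e$ is an $r$-transversal contained in $A$;*
3. *for every $a\in A$, the pair $(z,a)$ is served for at least $(1-5/K)|Z_r|$ points $z$.*

**Proof:** We build a marked schedule on a tile of $n=K^L$ points and then pack translates of the tile into $Z_r$. Digit $i$ of an integer $s$, possibly negative, is $s_i=\lfloor s/K^i\rfloor\bmod K$.

*The tile.* For $0\le i<L$, let $a_i<b_i$ be the two slopes of $A$ in block $i$ of length $2^r$. Define a zigzag by $y_i(0)=0$ and

$$y_i(j+1)-y_i(j)=\begin{cases}a_i&j\text{ even},\\ b_i&j\text{ odd}.\end{cases}$$

The tile consists of the points

$$p_t=\sum_{i<L}B^i\,(t_i,\,y_i(t_i)),\qquad0\le t<n.$$

Their first coordinates increase with $t$.

*The schedule.* Let $C=\{\sum_{i<L}c_iK^i:c_i\in\{0,1\}\}$. The arcs are the integers $s$ with $-\max C\le s<n$, so there are at most $(1+2/K)n$ of them. For $0\le\rho<K^L$, let $G_L(\rho)$ be the bundle of arcs congruent to $\rho$ modulo $K^L$. For $i<L$ and $0\le\rho<K^i$, let

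$$G_i(\rho)=\Big(\mathop{\parallel}_{j\text{ even}}G_{i+1}(\rho+jK^i)\Big)\cdot\Big(\mathop{\parallel}_{j\text{ odd}}G_{i+1}(\rho+jK^i)\Big),$$

where $0\le j<K$.

Let $\pi^L(t)$ be the arc $t$. Let $\pi^i(t)$ concatenate $\pi^{i+1}(t)$ and $\pi^{i+1}(t-K^i)$ in the order of the two factors above. This is a path of $G_i(t\bmod K^i)$, since the two arguments have $i$-th digits of opposite parity. We take the lattice $G_0(0)$ with the paths $\pi^0(t)$, $0\le t<n$. The arc set of $\pi^0(t)$ is $t-C$, so every arc is used.

If $\pi^0(t)$ traverses $G_i(\rho)$, it does so along $\pi^i(t')$, where $t'$ is the largest integer at most $t$ that is congruent to $\rho$ modulo $K^i$. In each of the two factors of $G_i(\rho)$ it uses $\pi^{i+1}(t'')$, where $t''$ is the largest such integer whose $i$-th digit has the appropriate parity. Both indices are nondecreasing in $t$, and each is the largest arc of its subpath. The schedule condition follows for these components, and hence for the partial parallel compositions inside them.

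*The marks.* For each $i$, put $a_i$ into $A_s$ if $s_i$ is even, and $b_i$ otherwise. Fix $a\in\{a_i,b_i\}$. We claim that $(p_t,a)$ is served whenever

$$1\le t_i\le K-2\quad\text{and}\quad(i=0\ \text{ or }\ t_{i-1}\le K-3).\tag{1}$$

This condition excludes at most a fraction $4/K$ of the tile.

Write $t=u+t_iK^i+vK^{i+1}$ with $0\le u<K^i$. Grouping the digits below, at and above position $i$ gives

$$h_a(p_t)=f(u)+g(t_i)+f'(v).$$

The function $f$ is nonincreasing. Incrementing $u$ advances some digit $k<i$ by a step of slope $c<a$, which contributes $-B^k(a-c)$. It also resets every digit $k'<k$. Each slope $c'$ in block $k'$ satisfies $a-c'\le(a-c)(k-k'+2)2^r$. The resets therefore contribute at most

$$(a-c)B^k\,K2^r\sum_{q\ge1}(q+2)B^{-q}\le(a-c)B^k\,K2^r\cdot\frac4B=(a-c)B^k.$$

The function $f'$ is nondecreasing. Incrementing $v$ advances a digit $k>i$ by a step of slope $c>a$, which contributes $B^k(c-a)$. The digits that are reset have slopes between $a$ and $c$, so they subtract at most $(c-a)B^kK/(B-1)$.

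Choose $j\in\{t_i-1,t_i\}$ so that the step of $y_i$ from $j$ to $j+1$ has slope $a$. Then $g(j)=g(j+1)$. Consider the arc

$$s=u+jK^i+vK^{i+1}-\sum_{i<k<L}K^k.$$

Its $i$-th digit is $j$, so $a\in A_s$. The paths containing it have indices in $s+C$. These indices include $t$, and all have the form

$$(u+u')+j'K^i+(v-v')K^{i+1},\qquad 0\le u'<2K^{i-1},\quad j'\in\{j,j+1\},\quad v'\ge0.$$

By (1), $u+u'<K^i$ and $0\le j'<K$, so no carry crosses position $i$. The monotonicity of $f$ and $f'$ shows that $p_t$ maximizes $h_a$ on $Z_s$. This proves the claim.

*Packing.* Translate the tile horizontally by all numbers $\sum_{i<L}j_iKB^i$ with $0\le j_i<B/K$. These translates together have exactly one point in each column of $Z_r$, at a height in $[0,DB^L)$. Their vertical translates by $0,\dots,(K-1)DB^L-1$ are disjoint and cover a fraction $1-1/K$ of $Z_r$.

Give each translate a copy of the marked schedule. Give each uncovered point a single arc, marked with any $r$-transversal in $A$. The parallel composition has the three properties, because $(1-1/K)(1-4/K)\ge1-5/K$. □

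### Proof of the first bound in Theorem 1

Start with one point and one arc marked with all $D$ slopes. For $r=1,\dots,R$, replace every arc $e$ by the schedule that Lemma 5 provides for $A_e$.

The new paths are indexed by pairs $(u,t)$ in lexicographic order, where $u$ indexes $Z_r$ and $t$ indexes the old paths. Path $(u,t)$ follows $\pi_t$ and uses the $u$-th path in each replacement. Its point is the old point $z_t$ plus $M^{r-1}$ times the $u$-th point of $Z_r$. The large scale factor $M$ is chosen below.

The result is a schedule. In a component inside a replacement, the subpath depends only on $u$. In an old component, the new subpath determines both $u$ and the old subpath. In either case the required consecutiveness is inherited.

The point set of a new arc is the Minkowski sum of the old arc's point set and its own scaled point set in the replacement. A sum of maximizers of $h_a$ maximizes $h_a$ on this sum. Thus each served pair $(z_t,a)$ gives at least $(1-5/2^{r+4})|Z_r|$ new served pairs.

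After $R$ rounds there are $n=\prod_r|Z_r|$ points, and every arc has a single slope. The number of arcs is at most $n\prod_r(1+2/2^{r+4})\le2n$. The number of served pairs is at least $Dn\prod_r(1-5/2^{r+4})\ge Dn/2$. Moreover,

$$\log n=\sum_{r=1}^R\Big(\frac{2D(2r+6)}{2^r}+r+4+\log D\Big)=O(D).$$

Given $m$, choose the largest power of two $D$ for which $4n\le m$. Then $D=\Omega(\log m)$. Compose $\lfloor m/(4n)\rfloor$ horizontally translated copies in parallel. We obtain a marked schedule with at most $m/2$ arcs and $\Omega(m\log m)$ served pairs.

It remains to assign costs. Put $\xi(x,y)=x+\sigma y$, with $\sigma>0$ so small that $\xi$ increases along every $Z_r$. Take $M$ and the offsets of the copies large enough that the values $\gamma_t=\xi(z_t)$ increase. Obtain costs $c_e$ from Lemma 4.

For an arc with $A_e=\{a\}$, define

$$w_e(\gamma)=\frac{\max_{Z_e}h_a+a\gamma}{1+a\sigma}.$$

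Its slope $\kappa_a=a/(1+a\sigma)$ determines $a$. For $z_t=(x_t,y_t)\in Z_e$, we have

$$w_e(\gamma_t)-y_t=\frac{\max_{Z_e}h_a-h_a(z_t)}{1+a\sigma}\ge0,$$

with equality exactly when $e$ serves $(z_t,a)$. Put $w'_e=w_e+\varepsilon\kappa_a^2+w_0$, where the constant $w_0$ makes all these functions positive near all $\gamma_t$.

Let $(z_t,a)$ be served, and consider $\gamma_{t,a}=\gamma_t-2\varepsilon\kappa_a$. An arc that serves $(z_t,a')$ has

$$w'_e(\gamma_{t,a})=y_t+w_0-\varepsilon\kappa_a^2+\varepsilon(\kappa_{a'}-\kappa_a)^2.$$

For small $\varepsilon>0$, the minimum of $w'_e(\gamma_{t,a})$ over $e\in\pi_t$ is therefore attained only by arcs that serve $(z_t,a)$. Also, $\pi_t$ is still uniquely best at $\gamma_{t,a}$.

Add in parallel to each arc $e$ a twin of cost $c_e+\delta w'_e$. For small $\delta>0$, every runner-up at $\gamma_{t,a}$ is $\pi_t$ with one arc of slope $a$ replaced by its twin. Such a path determines both $t$ and $a$. The lattice has at most $m$ arcs and $\Omega(m\log m)$ distinct runners-up. □

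## 4 Upper Bounds for the Size of Repositories

The bounds in this section hold for all $m\ge2$ and $N\ge2$.

### Clusters

A decomposition tree may be very unbalanced, so we use a balanced hierarchy on top of it. A *cluster* $X=(H,H')$ is the subtree of a component $H$ with the subtree of a proper descendant $H'$, the *hole*, removed. The hole may be absent. Write $|X|$ for the number of arcs in $X$.

A path that traverses $H$ has a *trace* on $X$. The trace consists of its arcs in $X$ and a sign, which is positive if the path traverses the hole and negative otherwise.

- Positive traces are the paths of a lattice $X^+$, the series composition of the series siblings on the way from $H$ to $H'$. If there are no such siblings, $X^+$ has just the empty path.
- Negative traces, if there are any, are the paths of the series-parallel lattice $X^-$ obtained by deleting the hole from $H$ and discarding unusable arcs.

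Both lattices have at most $|X|$ arcs. The rank of a trace in its lattice is at most the rank of the whole path.

We use two operations. A *split* at a component $H''$ strictly below $H$, and strictly above $H'$ if there is a hole, gives $(H,H'')$ and $(H'',H')$. A *drop* applies when $H'$ is a child of $H$. It discards the tree node $H$ and leaves the other child as a cluster without a hole.

A cluster with $s\ge2$ arcs and no hole can be split into two clusters with at most $2s/3$ arcs each. If there is a hole, at most two splits isolate the median step, weighted by arcs, on the way from $H$ to $H'$. The parts above and below have at most $s/2$ arcs each. We apply a drop to the middle part and, unless one arc is left, split it as before.

One such *round* produces at most four clusters, each with at most $2s/3$ arcs, and at most one dropped node. After $h$ rounds, the tree is partitioned into at most $4^h$ clusters and at most $4^h$ dropped nodes. Each cluster has at most $\max\{1,(2/3)^hm\}$ arcs. If we continue down to single arcs, the total size of all clusters that are split is $O(m\log m)$.

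### A bound that is nearly linear in both parameters

**Theorem 2.** $R^{\rm sp}_N(m)\le Nm\,\ell^{\,O(\sqrt{\log m}+\log\ell)}=(Nm)^{1+o(1)}$.

**Proof:** For real $m,N\ge1$, let $T(m,N)$ be the largest ratio $\operatorname{load}(W)/m'$ over series-parallel lattices with $m'\le m$ arcs and samples with ranks at most $N$. By Lemma 1, $T(m,N)\le1$ if $m<2$ or $N<2$.

Perform $h$ rounds on a lattice $G$ with $m'$ arcs. The pairs of rank at most $\sqrt N$ have load at most $m'T(m,\sqrt N)$. For every other pair $(\pi,\gamma)$, choose a minimal traversed component $F$ in which the subpath of $\pi$ has rank greater than $\sqrt N$.

Suppose that $F$ lies in the cluster $X=(H,H')$. The ranks of disjoint parts of $\pi$ multiply to at most $N$. Hence the part outside $H$, which is a path of $(G,H)^+$, has rank at most $\sqrt N$. If $\pi$ traverses $H'$, its rank there is also at most $\sqrt N$. This follows from minimality if $H'$ is below $F$, and from the product inequality if $H'$ and $F$ are disjoint.

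The pairs assigned to $X$ thus form two classes, lying in the sublattices $(G,H)^+\cdot X^+\cdot H'$ and $(G,H)^+\cdot X^-$. Empty factors are omitted. By at most two applications of Lemma 3, each class has load at most

$$\ell^2\big(|X|\,T(|X|,N)+2m'T(m,\sqrt N)\big).$$

If $F$ is a dropped node, the part outside $F$ and the parts in its traversed children all have rank at most $\sqrt N$. This gives at most two classes per dropped node, each of load at most $3\ell^2m'T(m,\sqrt N)$.

Since the cluster sizes sum to $m'$, we obtain

$$T(m,N)\le2\ell^2\,T\big(\max\{1,(2/3)^hm\},N\big)+11\cdot4^h\ell^2\,T(m,\sqrt N).$$

Keep $\ell$ at its initial value and fix $h=\lceil\sqrt{\log m}\rceil$. A branch of the recursion takes $u=O(\sqrt{\log m})$ steps of the first kind and at most $v=\lceil\log\ell\rceil$ of the second. Therefore

$$T(m,N)\le(22\ell^2)^{u+v}4^{hv}=\ell^{\,O(\sqrt{\log m}+\log\ell)}.$$

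Apply this to a sample that has one pair for each repository path. □

### The sharp dependence on the lattice size

Call a path *anchored* at $\gamma$ if it is the best path through one of its arcs.

**Lemma 6.** *In a series-parallel lattice with $m$ arcs, only $O(Nm\log m)$ paths are, at some regular value, both anchored and of rank at most $N$.*

**Proof:** For each such path $\pi$, fix a witnessing arc $e_\pi$ and value $\gamma_\pi$. For a cluster $X$, let $\tau(X)$ count the distinct traces on $X$ of those paths with $e_\pi\in X$. At the root, $\tau$ is the number to be bounded. A cluster with one arc has $\tau\le2$, and a drop leaves $\tau$ unchanged.

Consider a split of $Y=(H,H')$ into $X_1=(H,H'')$ and $X_2=(H'',H')$. Define the *events* of this split to be the breakpoints of the envelope of $X_1^+$, together with the values at which the trace on $X_2$ of the best path of $H''$ changes.

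There are at most $|X_1|$ events of the first kind. A negative trace of a best path of $H''$ is that entire path. It is also best in $X_2^-$, and it is best in $H''$ on a single interval. By Lemma 1, negative traces account for at most $2|X_2|$ changes. A change between two positive traces is a breakpoint of $X_2^+$. In total there are at most $3|Y|$ events.

If $e_\pi\in X_2$, anchoring implies that $\pi$ uses the best path of $X_1^+$ at $\gamma_\pi$. If $e_\pi\in X_1$, then $\pi$ either avoids $H''$ or uses the best path of $H''$. In all cases, the trace on $Y$ is determined by the trace on the cluster containing $e_\pi$ and by the interval between events that contains $\gamma_\pi$.

The value $\gamma_\pi$ lies in the $N$-span of the latter trace, taken in $X_i^+$ or $X_i^-$. So the number of extensions of that trace to $Y$ is at most one plus the number of events in its span. By Lemma 2, each event lies in at most $4N$ spans for each of the four lattices $X_i^\pm$. Hence

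$$\tau(Y)\le\tau(X_1)+\tau(X_2)+48N|Y|.$$

Summing over the hierarchy proves the lemma. □

Every path of rank at most 2 is anchored, so this settles $N=2$. Larger $N$ reduces to small lattices.

**Theorem 3.** $R^{\rm sp}_N(m)\le N^3\,\ell^{\,O(\sqrt{\log N})}\,m\log m$.

**Proof:** Cut the real line at the ends of the $N$-spans of the paths counted in Lemma 6. This gives $O(Nm\log m)$ open intervals. In one of them, $J$, fix a regular value $\gamma_0$. Let $G_J$ be the series-parallel sublattice formed by the arcs of the $2N$ best paths at $\gamma_0$, or of all paths if there are fewer.

Suppose that $\pi$ has rank at most $N$ at $\gamma\in J$, and let $e\in\pi$. The best path through $e$ at $\gamma$ is anchored and has rank at most $N$. Its span contains $J$, so by Lemma 2 its rank at $\gamma_0$ is below $2N$. Thus $e\in G_J$, and $\pi$ belongs to the repository of $G_J$.

The lattice $G_J$ has at most $2N$ parallel compositions. For each of them, take the best path at $\gamma_0$ through its losing side. This path is among the $2N$ best, because one of those paths traverses that side. It also identifies the composition, which is the unique minimal component in which it is not optimal.

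A single arc in series with a component can be contracted after adding its cost to the arcs that leave that component's source. This preserves the paths and their costs. Once no such arc remains, every arc is a child of a parallel composition, or the lattice is a single arc. So at most $4N$ arcs are left. Theorem 2 now bounds the contribution of $J$ by $N^2\ell^{\,O(\sqrt{\log N})}$. □

### Confusion networks

**Theorem 4.** $R^{\rm cn}_N(m)\le N\,\ell^{\,O(\log\ell)}\,m\,\alpha(m)$.

**Proof:** A path *deviates* in a slot at $\gamma$ if it does not use the best arc there. We first show that only $O(jm\,\alpha(m))$ paths have, at some regular value, rank at most $j$ and at most one deviation. Lemma 1 covers the paths with no deviation, so let $j\ge2$.

The breakpoints of the slots cut the line into at most $m$ cells. A path with one deviation is determined by a cell and an arc. Consider an arc $e$ and a piece of its slot's envelope on which $e$ is not best but somewhere has rank at most $j$ in the slot. Over this piece, form the segment given by $c_e$ minus the slot's envelope. By Lemma 2, there are at most $m+4jm$ such segments. There are also at most $m^2$.

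Keep each segment independently with probability $1/j$. The lower envelope of $n$ segments has $O(n\,\alpha(n))$ pieces (Hart and Sharir, 1986). The expected number of pairs (cell, segment) that appear on the sampled envelope is therefore $O(m\,\alpha(m))$.

At a value where a path with one deviation has rank at most $j$, fewer than $j$ segments lie below its segment. Its pair thus appears with probability at least $j^{-1}(1-1/j)^{j-1}\ge1/(3j)$. The preliminary bound follows.

Now choose a witnessing value for every repository path. At that value the path has at most $\log N$ deviations, since undoing any nonempty subset of them gives a cheaper path. Let $g$ be the least power of two with $g\ge\log^2N$, and assign the slots independently and uniformly to $g$ groups. With probability at least $1/2$, the deviations of a given path fall into distinct groups. Fix an assignment for which this holds for at least half of the repository, and let $W$ be the corresponding sample.

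The restriction of $W$ to a group with $m_i$ arcs has load $O(m_i\,\alpha(m))$ by the preliminary bound. Combining the groups along a balanced binary tree with Lemma 3 gives $\operatorname{load}(W)=O(\ell^{\log g}m\,\alpha(m))$. Finally, $R_N\le2N\operatorname{load}(W)$. □

## 5 Practical Aspects

The error surface of a decoder that outputs its best path can change only at breakpoints of the envelope. Suppose instead that a reranker chooses from the $N$-best list, by a rule that depends on $\gamma$ only through the ordered list. The error surface can then change whenever the list does.

**Corollary.** *For every fixed $N\ge2$, the largest possible number of changes of the ordered $N$-best list along a line is $\Theta(m\log m)$ for series-parallel lattices and $\Theta(m\,\alpha(m))$ for confusion networks.*

**Proof:** There are at least $R_N/N-1$ changes. At each change, the old and new occupants of some position cross, and their $N$-spans meet. Two paths cross at most once. By Lemma 2, at most $4NR_N$ pairs of spans meet. Theorems 1, 3 and 4 complete the proof. □

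These are worst-case statements. The constructions use two real-valued features of unrestricted precision, and we make no claim that lattices produced by a decoder behave like them. The upper bounds apply to any repository collected from one lattice of the stated kind along one line, however many decoding steps are made. They count paths, and so also bound the number of output strings.

## 6 Related Work

The closest earlier work we know is by Huggins and Yoshida (2008), who study the $k$ best alignment summaries as the scoring parameters vary. Their bounds come from the volume of a polytope with integer vertices. For fixed $k$, they match the best known bound for $k=1$. Our bounds depend on the graph alone and allow real features. In this setting, the cases $N=1$ and $N=2$ have different orders of growth.

The linear bound for the best path in series-parallel graphs appears in (Chassein and Goerigk, 2016) and (Correa et al., 2017). Gajjar and Radhakrishnan (2019) review the superpolynomial constructions for general graphs and extend them to planar graphs. Those constructions also produce long sequences of optimal paths by recursion on digits. In Lemma 5 the best paths remain linear in number, and the digits are used to let few lines serve many of them.

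Several of our tools are standard. The product inequality for ranks is familiar from $k$-best parsing (Huang and Chiang, 2005). The description of near-best paths by deviations follows Eppstein (1998). The cluster hierarchy is that of formula balancing (Brent, 1974) and top trees (Alstrup et al., 2005). The recursion in Theorem 2 is modeled on depth reduction for formulas of low degree (Fournier et al., 2023), with the logarithm of the rank in place of the degree. Theorem 4 uses the sampling method of Clarkson and Shor (1989) and color-coding (Alon et al., 1995).

## 7 Summary

We determined how many hypotheses can enter the $N$-best list along a line of weights in two classes of lattices with linear envelopes. For every fixed $N\ge2$, the worst case is $\Theta(m\log m)$ for series-parallel lattices and $\Theta(m\,\alpha(m))$ for confusion networks. For $2\le N\le2^{m/4}$, both worst cases are $(Nm)^{1+o(1)}$. The exact dependence on a growing $N$ remains open. In particular, we do not know whether the factor $N^{3+o(1)}$ in Theorem 3 can be reduced to $N^{1+o(1)}$.
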